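# A Decidability Criterion for Modal Logics with Converse and Non-Regular, Converse-Free Inclusion Axioms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a decidability criterion for inclusion axioms that is weaker than regularity. Order the unions of left quotients of a language by inclusion. The language is regular iff this order contains no infinite ascending chain, no infinite descending chain and no infinite antichain. We prove that any one of the three may be admitted: multimodal logic with converse, global assumptions and converse-free context-free inclusion axioms has the finite model property and is decidable if at most one of the three occurs among the derivable languages. The criterion is exact for the family of rational images of any visibly pushdown language. For full Converse-PDL, the family of rational images of a deterministic context-free language yields only decidable logics iff that language is regular.

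## 1 Introduction

This paper asks how far the regularity condition on inclusion axioms can be relaxed. An inclusion axiom says that a composition $\varrho_1\circ\cdots\circ\varrho_k$ of accessibility relations is contained in a relation $\sigma$. It is read as a production $\sigma\to\varrho_1\cdots\varrho_k$. A set of axioms is regular if the words derivable from each symbol form a regular language.

Arbitrary axioms of this form lead to undecidability [2], even when the productions are linear [9]. Regular axioms, given with their automata, admit ExpTime procedures. This was shown for multimodal logic by Demri [9], with converse by Demri and de Nivelle [10], and for Converse-PDL by Dunin-Kęplicz, Nguyen and Szałas [12]. Nguyen [24] gave a cut-free tableau procedure for the last of these logics, CPDL$_{reg}$. The restrictions on role inclusions in the description logic $\mathcal{SROIQ}$ [16,18] also serve to ensure regularity.

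Less is known outside the regular case, which Demri and de Nivelle leave open for their method. Horn conditions on a single relation are decidable without the converse modality [22]. Converse-free PDL is decidable with visibly pushdown programs over one pushdown alphabet [20], but becomes undecidable when converse [14] or role hierarchies [4] are added.

Our starting point is the use of regularity in [24]. A tableau node records, for each box formula, the automaton states reached so far. Semantically, it records a union of left quotients of a derivable language, and regularity says that there are finitely many such unions. If there are infinitely many, they contain an infinite ascending chain, descending chain or antichain. We call a language, or a system of converse-free axioms, *tame* if at most one of these three occurs. We prove the following.

1. Over a tame system, multimodal logic with converse and global assumptions has the finite model property. It is decidable if the system is context-free. A layer of regular axioms with converse may be placed on top, so the resulting class contains all regular grammar logics with converse.
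2. Let $L$ be a visibly pushdown language, and consider the systems whose derivable languages are images of $L$ under finite transducers. All of their modal logics are decidable iff $L$ is tame.
3. Let $L$ be a deterministic context-free language. Converse-PDL is decidable over all such systems iff $L$ is regular.

Thus, for these families, regularity is the exact condition for Converse-PDL, whereas the underlying modal logic has three further decidable cases. The first result covers, for example, all finite sets of converse-free productions in which every right-hand symbol except the first is reflexive. The other two results classify families of systems. They do not say that every individual non-tame or non-regular system is undecidable.

For the finite model property we label nodes with unions of quotients, close the set of usable nodes under two kinds of limits, and select witnesses. A forward diamond gets a maximal witness and a backward diamond a minimal one. Selection of maximal points goes back to Fine [13]. Limits were used to obtain finite invariants of well-structured transition systems by Czerwiński et al. [8] and by Keskin and Meyer [19]. Colcombet, Fijalkow and Horn [7] related antichains of quotients to memory in safety games.

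For the negative results we use a synchronous coding of visibly pushdown languages in the style of [3], and a two-index version of the comb argument of [5]. The budget constructions for faulty counter machines are adapted from Mayr [21] and from Demri and Lazić [11].

Section 2 fixes notation. Section 3 defines tameness and states the main theorems. Section 4 proves the finite model property, and Section 5 derives the decision procedure. Section 6 proves the two classifications, and Section 7 concludes.

## 2 Preliminaries

Let $\Sigma_+$ be a finite set of *atomic programs*, and let $\Sigma=\Sigma_+\cup\{\sigma^-\mid\sigma\in\Sigma_+\}$. *Modal formulas* are built from $\top$, $\bot$, propositions and negated propositions by $\land$, $\lor$, $\langle\varrho\rangle$ and $[\varrho]$, where $\varrho\in\Sigma$. Other connectives abbreviate their negation normal forms. Formulas of CPDL also allow programs built by composition, union, star, converse and tests [15].

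A Kripke model $M$ interprets $\sigma\in\Sigma_+$ as a relation $\sigma^M$, and $\sigma^-$ as its inverse. For a word $w$, the relation $w^M$ is the corresponding composition, and $\varepsilon^M$ is the identity.

An *inclusion axiom* has the form $K\sqsubseteq\sigma$, where $K\subseteq\Sigma_+^*$ and $\sigma\in\Sigma_+$. It stands for the productions $\sigma\to w$ with $w\in K$. A *system* $S$ is a finite set of such axioms. Systems are therefore converse-free, while formulas may use converse. A system is *context-free* if each $K$ is given by a context-free grammar. When each $K$ is finite, $S$ is a context-free semi-Thue system in the usual sense.

We write $L_\sigma$ for the set of words derivable from $\sigma$, including $\sigma$ itself. An *$S$-model* satisfies $w^M\subseteq\sigma^M$ for every production $\sigma\to w$, and hence for every $w\in L_\sigma$. Conversely, any relations $(R_a)_{a\in\Sigma_+}$ generate an $S$-model by

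$$\sigma^M=\bigcup_{w\in L_\sigma}R_w, \tag{1}$$

because $L_{a_1}\cdots L_{a_k}\subseteq L_\sigma$ for every production $\sigma\to a_1\cdots a_k$.

For finite sets $X$ and $\Gamma$ of formulas, $X$ is *$S$-satisfiable w.r.t. $\Gamma$* if some $S$-model satisfies $\Gamma$ at all states and $X$ at some state. Decidability and the finite model property always refer to this problem. We denote the logic by $\mathrm K^c(S)$ for modal formulas and by $\mathrm{CPDL}(S)$ for formulas of CPDL.

For languages $U$ and $L$, let $U^{-1}L=\{v\mid uv\in L\text{ for some }u\in U\}$. A *quotient* of $L$ is a set $u^{-1}L$ for a single word $u$. The unions of quotients form the partial order

$$\mathrm{Res}(L)=\bigl(\{U^{-1}L\mid U\text{ a language}\},\subseteq\bigr).$$

By the Myhill–Nerode theorem, $L$ is regular iff $\mathrm{Res}(L)$ is finite.

We write $\mathrm{cone}(L)$ for the family of images of $L$ under rational transductions, that is, under nondeterministic finite transducers [6]. This family is closed under rational transductions and finite unions. It contains all regular languages if $L\ne\emptyset$. If $L$ is regular or context-free, so are all its members. An *$L$-system* is a context-free system with $L_\sigma\in\mathrm{cone}(L)$ for every $\sigma$.

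A partial order is a *wqo* if it has no infinite descending chain and no infinite antichain. Wqos are closed under subsets, finite products, finite unions and monotone images. The downward closed subsets of $\mathbb N^k$ form a wqo under inclusion. So do the languages over a finite alphabet that are closed under scattered subwords. Both facts hold because the underlying orders are better-quasi-orders [23].

## 3 Tame Inclusion Axioms

**Definition 3.1.** A language $L$ is

- *rising* if $\mathrm{Res}(L)$ has no infinite descending chain and no infinite antichain;
- *falling* if $\mathrm{Res}(L)$ has no infinite ascending chain and no infinite antichain;
- *flat* if $\mathrm{Res}(L)$ has no infinite ascending chain and no infinite descending chain.

It is *tame* if it has one of these properties. A system is *tame* if its languages $L_\sigma$ are all rising, all falling, or all flat. ◁

By Ramsey's theorem, every infinite partial order contains an infinite ascending chain, descending chain or antichain. So a regular language has all three properties, and a non-regular language has at most one.

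**Lemma 3.2.** *If $L$ is rising (falling, flat), then so is every language in $\mathrm{cone}(L)$.*

*Proof.* Let $\tau$ be given by a transducer with state set $Q$ whose transitions output at most one letter. Let $\tau_q$ be the transduction obtained by starting in $q$. For a set $U$ of output words, let $U_q$ be the set of inputs of paths that lead from an initial state to $q$ with output in $U$. Splitting accepting paths gives

$$U^{-1}\tau(L)=\bigcup_{q\in Q}\tau_q(U_q^{-1}L).$$

Given $D\in\mathrm{Res}(\tau(L))$, put $U=\{u\mid u^{-1}\tau(L)\subseteq D\}$ and map $D$ to $(U_q^{-1}L)_{q\in Q}$. This map is monotone, and the displayed equation recovers $D$ monotonically from its image. Hence it embeds $\mathrm{Res}(\tau(L))$ in $\mathrm{Res}(L)^Q$. Each of the three properties passes to finite powers and to subsets. ◁

**Example 3.3.**

(a) The productions $s\to asb$ and $s\to as$ give $L_s=\{a^nsb^m\mid n\ge m\}$. Its nonempty quotients form two ascending chains. So $\mathrm{Res}(L_s)$ is a monotone image of a product of two well-orders, and $L_s$ is rising. With $s\to sb$ in place of $s\to as$, both chains descend and $L_s$ is falling. With $s\to asb$ alone, $\mathrm{Res}(L_s)$ contains every subset of $b^*$, so the system is not tame.

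(b) Let $K$ be the language of a labelled Petri net that accepts by covering a marking. The language accepted from a marking grows with the marking. Hence $U^{-1}K$ depends monotonically on the downward closure of the markings reached by $U$, and $K$ is rising.

(c) Let $h$ be a morphism from a free monoid to a group, and let $K=\{w\mid h(w)\ne1\}$. The union of two distinct quotients contains every word, so $K$ is flat. An instance is the set of words with unequal numbers of $a$'s and $b$'s.

In (b) and (c), the axiom $K\sqsubseteq\sigma$ with a new symbol $\sigma$ forms a tame system by Lemma 3.2. ◁

The next proposition gives a syntactic sufficient condition. A letter is *nullable* if it derives $\varepsilon$. Nullable letters denote reflexive relations.

**Proposition 3.4.** *Suppose that in every right-hand side of $S$, all letters except possibly the first are nullable. Then every $L_\sigma$ is rising.*

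*Proof.* Let $\Sigma_0$ be the set of nullable letters, and let $L_\gamma$ be the set of words derivable from a word $\gamma$. Call $\gamma$ *light* if all its letters except possibly the first belong to $\Sigma_0$.

We claim that if a light word $\gamma$ derives $av$, then there is $\gamma'\in\Sigma_0^*$ such that $\gamma$ derives $a\gamma'$ and $\gamma'$ derives $v$. We use induction on the length of the derivation. Write $\gamma=\gamma_1\varrho\gamma_2$, where $\varrho$ produces the initial $a$. Then $\gamma_1$ derives $\varepsilon$, and $\gamma_2\in\Sigma_0^*$. If $\varrho$ is not rewritten, take $\gamma'=\gamma_2$. Otherwise apply the induction hypothesis to the right-hand side that replaces $\varrho$, and append $\gamma_2$.

It follows that every quotient of $L_\sigma$ by a nonempty word is a union of languages $L_\gamma$ with $\gamma\in\Sigma_0^*$. On $\Sigma_0^*$, the map $\gamma\mapsto L_\gamma$ is monotone for the subword order. Such unions are therefore monotone images of subword-closed languages, and they form a wqo. Every element of $\mathrm{Res}(L_\sigma)$ is such a union, possibly joined with $L_\sigma$. ◁

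We can now state the main results.

**Theorem 3.5 (Finite Model Property).** *If $S$ is a tame system, then $\mathrm K^c(S)$ has the finite model property. If $S$ is also context-free, then $\mathrm K^c(S)$ is decidable.*

**Theorem 3.6 (Exactness).** *For a nonempty visibly pushdown language $L$, the following are equivalent:*

1. *$L$ is tame;*
2. *$\mathrm K^c(S)$ has the finite model property for every $L$-system $S$;*
3. *$\mathrm K^c(S)$ is decidable for every $L$-system $S$.*

*Whether they hold is decidable from a visibly pushdown automaton for $L$.*

**Theorem 3.7 (Converse-PDL).** *For a nonempty deterministic context-free language $L$, the logic $\mathrm{CPDL}(S)$ is decidable for every $L$-system $S$ iff $L$ is regular.*

## 4 Proof of the Finite Model Property

Fix a system $S$ and finite sets $X$ and $\Gamma$ of modal formulas. Tameness is not needed until Lemma 4.5.

### 4.1 Model Graphs

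A *Hintikka set* is a set $H$ of subformulas of $X\cup\Gamma$ such that:

- $\Gamma\subseteq H$, and $H$ contains neither $\bot$ nor a pair $p,\lnot p$;
- $H$ contains both conjuncts of each of its conjunctions, and a disjunct of each of its disjunctions.

Let $\beta$ range over the subformulas of the form $[\sigma]\psi$ or $[\sigma^-]\psi$ with $\sigma\in\Sigma_+$, and put $L_\beta=L_\sigma$. We treat both forms as a prohibition of $\sigma$-edges from *sources* to *targets*:

| $\beta$ | $H$ is a $\beta$-source if | $H$ is a $\beta$-target if |
|---|---|---|
| $[\sigma]\psi$ | $\beta\in H$ | $\psi\notin H$ |
| $[\sigma^-]\psi$ | $\psi\notin H$ | $\beta\in H$ |

**Definition 4.1.** A *node* $x$ consists of a Hintikka set $H(x)$ and a language $D_\beta(x)\in\mathrm{Res}(L_\beta)$ for each $\beta$, such that:

- (N1) if $H(x)$ is a $\beta$-source, then $L_\beta\subseteq D_\beta(x)$;
- (N2) if $H(x)$ is a $\beta$-target, then $\varepsilon\notin D_\beta(x)$.

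For $a\in\Sigma_+$, write $x\xrightarrow{a}y$ if $a^{-1}D_\beta(x)\subseteq D_\beta(y)$ for every $\beta$. A *model graph* is a set $W$ of nodes such that, for every $x\in W$:

- if $\langle a\rangle\psi\in H(x)$, then some $y\in W$ has $\psi\in H(y)$ and $x\xrightarrow{a}y$;
- if $\langle a^-\rangle\psi\in H(x)$, then some $y\in W$ has $\psi\in H(y)$ and $y\xrightarrow{a}x$. ◁

Informally, $D_\beta(x)$ is a set of words that must not lead from $x$ to a $\beta$-target.

**Lemma 4.2.** *If $X$ is $S$-satisfiable w.r.t. $\Gamma$, then some model graph contains a node $x$ with $X\subseteq H(x)$. Conversely, every such model graph is the domain of an $S$-model that validates $\Gamma$ and satisfies $X$.*

*Proof.* Let $M$ be an $S$-model that validates $\Gamma$ and satisfies $X$. For a state $s$, let $H(s)$ be the set of subformulas true at $s$. Put

$$U_\beta(s)=\{u\in\Sigma_+^*\mid (r,s)\in u^M\text{ for some }r\text{ such that }H(r)\text{ is a }\beta\text{-source}\},$$

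and let $D_\beta(s)=U_\beta(s)^{-1}L_\beta$.

Condition (N1) holds because $\varepsilon\in U_\beta(s)$ at a source. If $\varepsilon\in D_\beta(s)$, then $(r,s)\in\sigma^M$ for a source $r$, where $\sigma$ is the atomic program of $\beta$. By the semantics of $\beta$, the set $H(s)$ is then not a target. This gives (N2).

If $(s,s')\in a^M$, then $U_\beta(s)a\subseteq U_\beta(s')$, so the corresponding nodes are related by $\xrightarrow{a}$. These nodes therefore form the required model graph.

Conversely, let $W$ be a model graph. Define $M$ on $W$ by (1), with $\xrightarrow{a}$ as $R_a$, and make $p$ true at $x$ iff $p\in H(x)$. We show by induction that every $\varphi\in H(x)$ is true at $x$. The Boolean cases are immediate. The diamond cases hold because $a\in L_a$.

For the box cases, let $(x,y)\in\sigma^M$ be witnessed by a word $w\in L_\sigma$, and let $\beta$ be $[\sigma]\psi$ or $[\sigma^-]\psi$. If $H(x)$ is a $\beta$-source, then

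$$\varepsilon\in w^{-1}L_\beta\subseteq w^{-1}D_\beta(x)\subseteq D_\beta(y),$$

so $H(y)$ is not a $\beta$-target. Thus $[\sigma]\psi\in H(x)$ implies $\psi\in H(y)$, and $[\sigma^-]\psi\in H(y)$ implies $\psi\in H(x)$. The induction hypothesis completes both cases. ◁

### 4.2 Limits

A union of model graphs is a model graph, so there is a greatest one, $W^*$. Fix a non-principal ultrafilter on $\mathbb N$. A property holds for *almost all* $i$ if the set of such $i$ belongs to the ultrafilter.

Let $(x_i)$ be a sequence of nodes. There are finitely many Hintikka sets, so almost all $x_i$ have the same one. The *lower limit* $\underline x$ and the *upper limit* $\overline x$ both have this Hintikka set. Their languages are defined as follows:

- $D_\beta(\underline x)$ is the union of the quotients of $L_\beta$ that are contained in $D_\beta(x_i)$ for almost all $i$;
- $D_\beta(\overline x)$ is the union of the quotients of $L_\beta$ each of whose words belongs to $D_\beta(x_i)$ for almost all $i$.

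In the second clause, the set of indices may depend on the word.

**Lemma 4.3.** *Both limits of every sequence in $W^*$ belong to $W^*$.*

*Proof.* Both limits are nodes. Condition (N1) holds because $L_\beta$ is itself a quotient. Condition (N2) holds because every word in a limit language belongs to almost all $D_\beta(x_i)$.

Suppose that $x_i\xrightarrow{a}y_i$ for almost all $i$. If $u^{-1}L_\beta\subseteq D_\beta(x_i)$ for almost all $i$, then $(ua)^{-1}L_\beta\subseteq D_\beta(y_i)$ for almost all $i$. Hence $\underline x\xrightarrow{a}\underline y$.

Now let $u^{-1}L_\beta$ be one of the quotients making up $D_\beta(\overline x)$, and let $v\in(ua)^{-1}L_\beta$. For almost all $i$ we have $av\in D_\beta(x_i)$, and therefore $v\in D_\beta(y_i)$. Hence $\overline x\xrightarrow{a}\overline y$.

Finally, consider a diamond formula in the Hintikka set of a limit of a sequence $(x_i)$ in $W^*$. It has a witness $y_i\in W^*$ at $x_i$ for almost all $i$. Put $y_i=x_i$ for the remaining $i$. The corresponding limit of $(y_i)$ is then a witness at the limit of $(x_i)$. So the limits of sequences in $W^*$ form a model graph, which is contained in $W^*$. ◁

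### 4.3 Selection of Witnesses

For a Hintikka set $H$, let $W_H=\{x\in W^*\mid H(x)=H\}$. Order $W_H$ by putting $x\le y$ iff $D_\beta(x)\subseteq D_\beta(y)$ for every $\beta$.

**Lemma 4.4.** *Every node of $W_H$ lies below a maximal node and above a minimal node of $W_H$.*

*Proof.* Identify $x\in W_H$ with $\{(\beta,v)\mid v\in D_\beta(x)\}$, a subset of a fixed countable set. By countability, a nonempty chain in $W_H$ contains a non-decreasing sequence with the same union. The lower limit of this sequence contains each of its terms, so it is an upper bound of the chain.

The chain also contains a non-increasing sequence with the same intersection. Its lower limit is contained in each of its terms, so it is a lower bound of the chain. Both bounds belong to $W_H$ by Lemma 4.3. Zorn's lemma now applies in both directions. ◁

**Lemma 4.5.** *If $S$ is tame, then $W_H$ has finitely many maximal nodes and finitely many minimal nodes.*

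*Proof.* If all $L_\sigma$ are rising, then $W_H$ is a subset of a finite product of wqos. If they are all falling, the same holds for the reverse order. In both cases all antichains of $W_H$ are finite, which proves the claim. Assume now that all $L_\sigma$ are flat.

Suppose that $x_0,x_1,\ldots$ are distinct minimal nodes. As $\mathrm{Res}(L_\beta)$ has no infinite ascending chain, $D_\beta(\underline x)$ is the union of finitely many of the quotients in its definition. Each of these is contained in almost all $D_\beta(x_i)$. Hence $\underline x\le x_i$ for almost all $i$. By Lemma 4.3 and minimality, almost all $x_i$ equal $\underline x$, a contradiction.

Suppose that $x_0,x_1,\ldots$ are distinct maximal nodes. It suffices to show that $x_i\le\overline x$ for almost all $i$, since this yields the same contradiction. Otherwise there is a $\beta$ such that $D_\beta(x_i)\not\subseteq D_\beta(\overline x)$ for almost all $i$.

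For each such $i$, the language $D_\beta(x_i)$ is a union of quotients, so it contains a word $v_i$ that lies outside $D_\beta(x_j)$ for almost all $j$. We can therefore choose indices $i_0<i_1<\cdots$ among these $i$ such that $v_{i_m}\notin D_\beta(x_{i_n})$ whenever $m<n$. The languages

$$\bigcup_{n\ge m}D_\beta(x_{i_n})\qquad(m\in\mathbb N)$$

form an infinite descending chain in $\mathrm{Res}(L_\beta)$. This contradicts flatness. ◁

**Lemma 4.6 (Finite Model Property).** *If $S$ is tame and $X$ is $S$-satisfiable w.r.t. $\Gamma$, then some finite $S$-model validates $\Gamma$ and satisfies $X$.*

*Proof.* Let $W$ consist of the maximal and the minimal nodes of all the sets $W_H$. It is finite by Lemma 4.5. By Lemmas 4.2 and 4.4, it contains a node whose Hintikka set includes $X$. We check that $W$ is a model graph. Let $x\in W$.

If $\langle a\rangle\psi\in H(x)$, take a witness $y\in W^*$ and a maximal node $y'\ge y$. Then $a^{-1}D_\beta(x)\subseteq D_\beta(y)\subseteq D_\beta(y')$ for every $\beta$, so $y'$ is also a witness.

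If $\langle a^-\rangle\psi\in H(x)$, take a witness $y\in W^*$ and a minimal node $y'\le y$. Then $a^{-1}D_\beta(y')\subseteq a^{-1}D_\beta(y)\subseteq D_\beta(x)$ for every $\beta$, so again $y'$ is a witness.

Lemma 4.2 now gives the finite model. ◁

## 5 A Decision Procedure

We prove the second part of Theorem 3.5 in a form that also admits regular axioms with converse. A finite set $S'$ of productions over $\Sigma$ is *symmetric* if, together with $\sigma\to\varrho_1\cdots\varrho_k$, it contains $\sigma^-\to\varrho_k^-\cdots\varrho_1^-$. It is *regular* if the words it derives from each symbol form a regular language.

**Theorem 5.1.** *Let $S$ be a tame context-free system. Let $S'$ be a symmetric regular set of productions, possibly empty, none of whose left-hand sides occurs in $S$. Then $\mathrm K^c(S\cup S')$ has the finite model property and is decidable.*

*Proof.* We eliminate $S'$ as in [10]. Let $A_\varrho$ be a finite automaton for the words that $S'$ derives from $\varrho$. For each subformula $\beta=[\varrho]\psi$ of $X\cup\Gamma$ and each state $q$ of $A_\varrho$, take a new proposition $p_{\beta,q}$. Add the following global assumptions:

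- $\beta\to p_{\beta,q}$ for each initial state $q$;
- $p_{\beta,q}\to[\omega]p_{\beta,q'}$ for each transition $(q,\omega,q')$;
- $p_{\beta,q}\to\psi$ for each accepting state $q$.

An $(S\cup S')$-model validates these assumptions if $p_{\beta,q}$ is taken to mean that every path accepted from $q$ ends in a state satisfying $\psi$. So, if the original input is satisfiable, Lemma 4.6 gives a finite $S$-model $M$ of the extended input.

Close $M$ under $S'$ as in (1), obtaining $M'$. Symmetry ensures that converses are interpreted correctly. The relations occurring in $S$ do not change, so $M'$ is an $(S\cup S')$-model. By induction, every subformula of $X\cup\Gamma$ that is true at a state of $M$ is true there in $M'$. The box case follows from the new assumptions. This proves the finite model property.

The decision procedure runs two searches in parallel.

1. Enumerate finite Kripke models, and accept on finding a model of the axioms, of $\Gamma$ and of $X$. An axiom $K\sqsubseteq\sigma$ can be checked because the labels of the paths between two states form a regular language, whose intersection with $K$ can be tested for emptiness.
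2. Enumerate first-order proofs, and reject on finding a refutation of the standard translation of the input together with the productions. The productions form a recursively enumerable set of first-order sentences.

By the finite model property and the completeness of first-order logic, exactly one search succeeds. ◁

Lemma 4.6 and Theorem 5.1 prove Theorem 3.5. The procedure needs no certificate of tameness. It uses context-freeness only to test intersections with regular languages, so it also applies to the axioms of Example 3.3(b).

## 6 Proofs of the Classifications

### 6.1 Counter Machines

Call $N\subseteq0^*1^*$ an *overflow test* if, for all $n$,

$$0^n1^n\in N\quad\text{and}\quad0^n1^j\notin N\ \text{ for }j<n.$$

Call $Z\subseteq0^*1^*$ an *underflow test* if, for all $n$,

$$0^n1^n\notin Z\quad\text{and}\quad0^n1^j\in Z\ \text{ for }j<n.$$

Nothing is required for $j>n$.

A machine with $k$ counters has finitely many instructions $(q,G,\delta,q')$. Here $q$ and $q'$ are control states, $G\subseteq\{1,\ldots,k\}$, and $\delta\in\{-1,0,1\}^k$ is nonnegative on $G$.

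A *trace* is an infinite sequence $(q_t,x_t,\delta_t)$ with $x_t\in\mathbb N^k$ such that $q_0$ is the initial state, $x_0=0$, and each $(q_t,\{i\mid x_t(i)=0\},\delta_t,q_{t+1})$ is an instruction. A trace is *lossy* if always $x_{t+1}\le x_t+\delta_t$. It is *gainy* if always $x_{t+1}\ge x_t+\delta_t$, and *exact* if it is both.

We encode a pair $(x,\delta)$ by the *block* $e_1^{x(1)}\cdots e_k^{x(k)}\delta$, treating $\delta$ as a letter. A trace is encoded by its sequence of blocks. For tests $N$ and $Z$, define two languages that depend on $k$ but not on the machine.

- $E_N$ consists of the words $wy$ such that $w$ is a sequence of blocks ending with some $(x,\delta)$, and $y\in\{e_1,\ldots,e_k\}^*$ contains more than $x(i)+\delta(i)\ge0$ occurrences of some $e_i$.
- $E_Z$ consists of the sequences of blocks that end with some $(x,\delta)(x',\delta')$ such that, for some $i$, we have $x(i)+\delta(i)\ge0$ and $0^{x(i)+\delta(i)}1^{x'(i)}\in Z$.

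A transducer that guesses $i$ produces $E_Z$ from $Z$. Likewise, it produces $E_N$ from $N1^+=\{0^n1^j\mid j>n\}$. So $E_N\in\mathrm{cone}(N)$ and $E_Z\in\mathrm{cone}(Z)$.

The code of a trace has no prefix in $E_N$ iff the trace is lossy. If it has no prefix in $E_Z$, the trace is gainy. The code of an exact trace has no prefix in either language.

**Lemma 6.1.** *Let $L$ be context-free. If $\mathrm{cone}(L)$ contains an overflow test and an underflow test, then $\mathrm K^c(S)$ is undecidable for some $L$-system $S$.*

*Proof.* Let $k=2$, $E=E_N\cup E_Z$ and $S=\{E\sqsubseteq\sigma\}$, where $\sigma$ is new. Then $L_\sigma=E\cup\{\sigma\}$, and the other derivable languages are singletons. So $S$ is an $L$-system.

Given a machine, construct a finite automaton that reads blocks and checks the conditions in the definition of a trace. Its infinite paths spell either codes of traces, or at least one complete block followed by a block that never ends. Take a proposition $p_q$ for each automaton state $q$, let $q_0$ be its initial state, and put

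$$X=\{p_{q_0},[\sigma]\bot\},\qquad \Gamma=\Bigl\{p_q\to\bigvee_{(q,a,q')}\langle a\rangle p_{q'}\Bigm| q\text{ a state}\Bigr\},$$

where the disjunction ranges over the transitions from $q$.

Then $X$ is $S$-satisfiable w.r.t. $\Gamma$ iff the automaton has an infinite path from $q_0$ whose label has no prefix in $E$. From left to right, follow the diamonds. From right to left, use the path as the model and interpret $\sigma$ by (1).

An unending block produces a prefix in $E_N$. Hence the labels in question are precisely the codes of exact traces. It is undecidable whether a two-counter machine has an exact trace, that is, an infinite computation. ◁

**Lemma 6.2.** *Let $L$ be context-free. If $\mathrm{cone}(L)$ contains an overflow test or an underflow test, then $\mathrm{CPDL}(S)$ is undecidable for some $L$-system $S$.*

*Proof.* Let $k=5$. Let $E$ be $E_N$ or $E_Z$, according to the available test, and put $S=\{E\sqsubseteq\sigma\}$.

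Given a machine and a control state $f$, we can compute regular expressions $\alpha$ and $\beta$ such that $\alpha\beta^\omega$ is the set of codes of traces visiting $f$ infinitely often. Call these traces *recurrent*. As before, $\{\langle\alpha\rangle p,[\sigma]\bot\}$ is $S$-satisfiable w.r.t. $\{p\to\langle\beta\rangle p\}$ iff the code of some recurrent trace has no prefix in $E$.

Let $T$ be a deterministic three-counter machine that changes at most one counter per step. By using the third counter as a clock, we may assume that $T$ either halts or has an unbounded counter sum. Halting remains undecidable for such machines.

Add a fourth counter, the *budget*. A *trial* first tests that the counters of $T$ are zero. It then simulates $T$, paying for each increment from the budget and refunding each decrement. The trial *succeeds* when $T$ halts. It *fails* when an increment is due and the budget is zero. A *clean-up* moves the contents of the counters of $T$ to the budget, one unit at a time.

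Call the sum of these four counters the *weight*. In an exact trace, trials and clean-ups preserve the weight.

*Case $E=E_N$.* The machine first increments the budget arbitrarily often. It then repeats a successful trial, a clean-up and a visit to $f$. A failed trial blocks it.

If $T$ halts, there is an exact recurrent trace. Conversely, in a lossy recurrent trace the weight never increases after the first phase. So it is eventually constant, and from then on these four counters change exactly as instructed. Any later trial is a halting computation of $T$. The input is therefore satisfiable iff $T$ halts.

*Case $E=E_Z$.* Use the fifth counter as a *reserve*. Now a successful trial blocks the machine. After a failed trial and a clean-up, there are two possibilities.

- If the budget is positive, the machine moves one unit from the budget to the reserve and starts a new trial.
- If the weight is zero, the machine performs a *refill*. It moves units from the reserve to the budget until the reserve is zero. It then increments the budget, visits $f$ and starts a new trial.

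If $T$ does not halt, every exact trial fails, and the exact trace is recurrent.

Suppose that $T$ halts, and choose $m\ge1$ such that an exact trial with budget $m$ succeeds. Assume that there is a gainy recurrent trace. The sum of weight and reserve never decreases, and it grows in each refill. So some refill ends with weight greater than $m$, whereas the next refill starts with weight zero.

Between these two refills, the weight can decrease only when a unit is moved to the reserve, and then by at most one. Consider the last moment in this period at which the weight exceeds $m$. Immediately afterwards, a trial starts with weight $m$. During that trial the weight can neither decrease nor exceed $m$. Hence the four counters change exactly as instructed, the trial succeeds, and the machine blocks. This is a contradiction. The input is therefore satisfiable iff $T$ does not halt. ◁

**Proposition 6.3.** *If $S$ is part of the input and ranges over tame context-free systems, then satisfiability in $\mathrm K^c(S)$ is not primitive recursive.*

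*Proof.* The overflow test $N=\{0^n1^j\mid j\ge n\}$ is falling, as in Example 3.3(a). By Lemma 3.2, the system $\{E_N\sqsubseteq\sigma\}$ is tame for every $k$. Over this system, the input constructed in Lemma 6.1 is satisfiable iff the given machine has a lossy trace. The reduction takes elementary time, and termination of lossy counter machines is not primitive recursive [25]. ◁

Consequently, the size of the models in Theorem 5.1 has no primitive recursive bound in the size of $S$, $X$ and $\Gamma$.

### 6.2 Visibly Pushdown Languages

A visibly pushdown automaton pushes on *call* letters, pops on *return* letters, and ignores the stack on the other letters. A return leaves an empty stack empty, and acceptance is by final state. These automata can be determinized. Their languages are effectively closed under reversal, with calls and returns exchanged [1].

Fix a complete deterministic automaton of this kind for $L$. Any words $u$ and $v$ factor uniquely as

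$$u=u_0(c_mw_m)\cdots(c_1w_1),\qquad v=(w'_1r_1)\cdots(w'_nr_n)v_0,$$

where the $c_i$ are the unmatched calls of $u$, the $r_i$ are the unmatched returns of $v$, and the $w_i$ and $w'_i$ are well matched.

The *summary* of a well-matched word is the map it induces on states. The summary of $u_0$ is the state it reaches from the initial configuration. The summary of $v_0$ is the set of states from which it is accepted, which does not depend on the stack. Replace each of these factors by a fixed representative of the same kind with the same summary. This does not affect whether $uv\in L$, and it leaves finitely many possible *pieces* $c_iw_i$, $u_0$, $w'_ir_i$ and $v_0$.

The *left code* of $u$ and the *right code* of $v$ are the sequences

$$c_1w_1,\ \ldots,\ c_mw_m,\ u_0,\ \square,\ \square,\ \ldots \qquad\text{and}\qquad w'_1r_1,\ \ldots,\ w'_nr_n,\ v_0,\ \square,\ \square,\ \ldots$$

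Pieces are treated as letters, the pieces $u_0$ and $v_0$ are marked, and $\square$ is a blank standing for the empty word. A left code is decoded by concatenating its pieces from right to left, and a right code from left to right.

**Lemma 6.4.** *There is a deterministic finite automaton $\mathcal B$ that reads two finite sequences of pieces and blanks in parallel. Its last state determines whether both are codes, up to trailing blanks, and if so, whether the concatenation of the decoded words belongs to $L$.*

*Proof.* The form of a code is a regular condition. While it reads unmarked pieces on both sides, $\mathcal B$ maintains the summary of the well-matched word

$$c_iw_i\cdots c_1w_1\,w'_1r_1\cdots w'_ir_i.$$

If $u_0$ arrives no later than $v_0$, it computes the state reached on $u_0$ followed by this middle part. The stack is then empty, and stays empty after each further unmarked right piece. So it suffices to track the state.

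If $v_0$ arrives first, the suffix assembled so far has no unmatched return, and this remains true as further unmarked left pieces are prefixed. Then $\mathcal B$ tracks the set of states from which this suffix is accepted, until it reads $u_0$. ◁

The next lemma replaces an arbitrary two-index family of words by a periodic one.

**Lemma 6.5.** *Let words $u_{ij}$ and $v_{ij}$ be given for all $i<j$ in $\mathbb N$. There are an increasing map $g:\mathbb N\to\mathbb N$ and words $o,a,b,c,d,o',a',b',c',d'$ with the following property. Put*

$$u'_{ij}=d\,c^{\,j-i-1}\,b\,a^i\,o,\qquad v'_{ij}=o'\,(a')^i\,b'\,(c')^{j-i-1}\,d'.$$

*For all $i<j$ and $k<l$ such that $i=k$ or $j\le k$ or $l\le i$,*

$$u'_{ij}v'_{kl}\in L\iff u_{g(i)g(j)}\,v_{g(k)g(l)}\in L.$$

*Proof.* Let $z_{ij}$ be the infinite two-track word formed by the left code of $u_{ij}$ and the right code of $v_{ij}$. We pass several times to an infinite set of indices and renumber it.

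By compactness and diagonalization, we may assume that $z_{ij}$ converges to a word $z_i$ as $j\to\infty$, for each $i$, and that the $z_i$ converge to a word $z$. We may further assume that there are positions $t_0<t_1<\cdots$ such that, for all $i<j$:

- $z_i$ agrees with $z$ before $t_i$;
- $z_{ij}$ agrees with $z_i$ before $t_j$;
- $z_{ij}$ is blank from $t_{j+1}$ on.

To achieve this, given $t_j$, choose the $j$th index large enough for the finitely many required agreements. Then choose $t_{j+1}$ beyond the non-blank parts of the words $z_{ij}$ with $i<j$. The three conditions survive passing to a further subsequence, with each index keeping its position.

For $i<m<n$, let $A$, $B$, $C$ and $D$ be the restrictions of $z$, $z_m$, $z_i$ and $z_{im}$ to $[t_m,t_n)$. Let $F$ be the blank two-track word of the same length. Combining the left track of one of these five words with the right track of one of them gives 25 words. Colour $(i,m,n)$ by the 25 state transformations that they induce in $\mathcal B$. By Ramsey's theorem, we may assume that all triples have the same colour.

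From now on let $A,B,C,D,F$ be the words of the triple $(0,1,2)$, and let $O$ be the restriction of $z$ to $[0,t_1)$. Define

$$z'_{ij}=O\,A^i\,B\,C^{\,j-i-1}\,D\,F^\omega.$$

Cut $z_{i+1,j+1}$ at $t_1,t_2,\ldots$. It consists of $O$, then $i$ segments of $z$, one segment of $z_{i+1}$ starting at $t_{i+1}$, another $j-i-1$ segments of $z_{i+1}$, one segment of $z_{i+1,j+1}$, and blanks. These segments play the roles of $O$, $A^i$, $B$, $C^{j-i-1}$, $D$ and $F^\omega$.

Pair the left track of $z_{i+1,j+1}$ with the right track of $z_{k+1,l+1}$. Under the stated condition on the indices, the roles $C$ and $D$ occur on both tracks of one interval only if $i=k$. So each paired segment after $O$ is one of the 25 words of a single triple. It therefore induces the same transformation as the corresponding segment obtained from $z'_{ij}$ and $z'_{kl}$.

Hence $\mathcal B$ gives the same answer on the two pairs of tracks. In particular, both new tracks are codes. Decoding the left and right tracks of $O,A,B,C,D$ gives the ten words, and $g(i)$ is the original name of the index $i+1$. ◁

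**Lemma 6.6.** *Let $L$ be a visibly pushdown language.*

1. *If $\mathrm{Res}(L)$ has an infinite descending chain, then $\mathrm{cone}(L)$ contains an overflow test.*
2. *If $\mathrm{Res}(L)$ has an infinite ascending chain or an infinite antichain, then $\mathrm{cone}(L)$ contains an underflow test.*

*Proof.* (1) Let $D_0\supsetneq D_1\supsetneq\cdots$. Choose $v_i\in D_i\setminus D_{i+1}$, and choose $u_i$ with $v_i\in u_i^{-1}L\subseteq D_i$. Then $u_nv_n\in L$, and $u_nv_j\notin L$ for $j<n$.

Apply Lemma 6.5 with $u_{ij}=u_i$ and $v_{ij}=v_i$. It gives

$$u'_{n,n+1}v'_{n,n+1}\in L,\qquad u'_{n,n+1}v'_{j,j+1}\notin L\quad(j<n). \tag{2}$$

So $\{0^n1^j\mid dba^noo'(a')^jb'd'\in L\}$ is an overflow test. It is a rational image of $L$.

(2) In either case there is a sequence in $\mathrm{Res}(L)$ with $D_j\not\subseteq D_i$ for all $i<j$. Choose $v_{ij}\in D_j\setminus D_i$, and choose $u_{ij}$ with $v_{ij}\in u_{ij}^{-1}L\subseteq D_j$. Then $u_{ij}v_{ij}\in L$. For $i<j<k$ we have $v_{jk}\notin D_j$, so $u_{ij}v_{jk}\notin L$. Lemma 6.5 gives

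$$u'_{ij}v'_{ij}\in L,\qquad u'_{ij}v'_{jk}\notin L\quad(i<j<k). \tag{3}$$

Put

$$Z=\{0^n1^j\mid u'_{in}v'_{jk}\in L\text{ for some }i<n\text{ and some }k>j\}.$$

If $j<n$, the choice $i=j$ and $k=n$ shows that $0^n1^j\in Z$. The second part of (3) shows that $0^n1^n\notin Z$. So $Z$ is an underflow test. It is the image of $L$ under the rational relation

$$(d,\varepsilon)\,(c,0)^*\,(b,0)\,(a,0)^*\,(oo',\varepsilon)\,(a',1)^*\,(b',\varepsilon)\,(c',\varepsilon)^*\,(d',\varepsilon).$$

◁

*Proof of Theorem 3.6.* Assertion 1 implies assertion 2 by Lemmas 3.2 and 4.6. Assertion 2 implies assertion 3 by the procedure of Section 5.

Suppose that $L$ is not tame. Then $\mathrm{Res}(L)$ contains at least two of the three kinds of infinite sequences. If one of them is a descending chain, Lemmas 6.6 and 6.1 give an undecidable $L$-system.

Otherwise $\mathrm{Res}(L)$ has an infinite ascending chain and an infinite antichain. Write $R$ for reversal. The map

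$$D\mapsto\{u^R\mid u^{-1}L\not\subseteq D\}=\{v^R\mid v\notin D\}^{-1}L^R$$

is an order-reversing embedding of $\mathrm{Res}(L)$ in $\mathrm{Res}(L^R)$. So the previous case applies to $L^R$. It yields $E\in\mathrm{cone}(L^R)$ such that $\mathrm K^c(\{E\sqsubseteq\sigma\})$ is undecidable.

Inverting all relations turns the models of $E\sqsubseteq\sigma$ into the models of $E^R\sqsubseteq\sigma$, and exchanges $\varrho$ with $\varrho^-$ in formulas. Since $E^R\in\mathrm{cone}(L)$, this gives an undecidable $L$-system. Thus assertion 3 implies assertion 1.

The argument also shows that $L$ is not tame iff, for $L$ or for $L^R$, there are words $O,A,B,C,D$ for which $\mathcal B$ confirms (2), and such words for which it confirms (3). Each condition depends only on the transformations induced by $O$ and by the 25 combined words. The possible tuples of transformations form a computable finite set. For a given tuple, (2) and (3) are decidable because the powers of a transformation are ultimately periodic. Hence tameness of $L$ is decidable. ◁

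### 6.3 Deterministic Context-Free Languages

We use the following theorem of Jančar and Šíma [17]. If $L$ is a non-regular deterministic context-free language, then there are nonempty words $v,x,w,y,z$ and a language $L'$, equal to $L$ or to its complement, such that for all $m\ge0$ and $n>0$,

$$\bigl(vx^mwy^{n-1}z\notin L'\ \text{ and }\ vx^mwy^nz\in L'\bigr)\iff m=n. \tag{4}$$

*Proof of Theorem 3.7.* If $L$ is regular, then so is every language $L_\sigma$ of an $L$-system. By (1), substituting a regular expression for $L_\sigma$ for each $\sigma$ reduces $\mathrm{CPDL}(S)$ to CPDL, which is decidable [15].

Let $L$ be non-regular. For $m\ge1$, let $\ell(m)$ be the least $n$ with $vx^mwy^nz\notin L'$. By (4), $\ell(m)<m$. Moreover, $vx^mwy^nz$ lies outside $L'$ for $\ell(m)\le n<m$, and lies in $L'$ for $n=m$.

The language $L'$ is context-free. By Parikh's theorem, the set $\{(m,n)\mid vx^mwy^nz\in L'\}$ is semilinear. Hence $\ell$ is definable in Presburger arithmetic, and there are integers $m_0,p\ge1$ and $r\ge0$ such that $\ell(m_0+pn)=\ell(m_0)+rn$ for all $n$. Put $u_n=vx^{m_0+pn}w$.

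- If $r>0$, put $v_j=y^{\ell(m_0)+rj}z$. Then $u_nv_n\notin L'$, and $u_nv_j\in L'$ for $j<n$.
- If $r=0$, put $v_j=y^{m_0+pj}z$. Then $u_nv_n\in L'$, and $u_nv_j\notin L'$ for $j<n$.

In each case, and for either choice of $L'$, the language $\{0^n1^j\mid u_nv_j\in L\}$ is an overflow test or an underflow test. It belongs to $\mathrm{cone}(L)$, so Lemma 6.2 applies. ◁

## 7 Conclusions

We have shown that modal logic with converse remains decidable over converse-free context-free inclusion axioms when regularity is weakened to tameness. The finite models come from selecting extremal witnesses, and their size has no primitive recursive bound when the axioms are part of the input.

For families generated by a visibly pushdown language, tameness is also necessary. For families generated by a deterministic context-free language, the regularity assumption of CPDL$_{reg}$ cannot be weakened. The reductions for this last result do not use converse.

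We leave open whether the two classifications extend to all context-free languages. The finite model theorem already holds for arbitrary tame systems. What is missing is a way to obtain counters from chains and antichains of quotients without the periodic patterns of Sections 6.2 and 6.3.
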